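# SLIDING SUPPORT POINTS: LARGE SECOND-ORDER DESIGNS ON THE SPHERE HAVE NO FALSE LOCAL OPTIMA

Claude

*Autonomous unpublished manuscript*

Let the $N$ equally weighted points of a design be moved so as to improve a criterion $\Phi(M)$. As a function of the points, $\Phi$ is not convex. Nevertheless, for quadratic regression with $k$ parameters on a sphere of any dimension, every local optimum of the $D$-criterion is shown to be exactly $D$-optimal when $N\ge Ck^8$, with $C$ an absolute constant. For $N\ge Cn^8$ unit vectors in $\mathbb R^n$ or $\mathbb C^n$, every local minimum of the fourth power frame potential is a projective 2-design. For a fixed invariant model of any degree on a homogeneous space of a compact connected group, every local $D$-optimum has efficiency $1-O(N^{-2})$. Other invariant convex criteria, including singular ones, are treated when $M$ is kept away from singularity. The exact $D$-optimal quadratic designs on the ball are determined for large $N$. A question of Atwood on moving a single support point is answered in the negative.

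*AMS subject classifications.* Primary 62K05; secondary 05B30, 42C15, 90C26.

*Key words and phrases.* Exact optimal designs, sliding support points, local optima, spherical designs, frame potential, rotatable designs.

**1. Introduction.** This paper shows that, in some standard regression problems, a large exact design which cannot be improved by small movements of its points is optimal among all designs. It continues the study of sliding support points in Section 3E of Atwood [1] and settles the question left open there. Given enough points, it extends to fourth moments the theorem of Benedetto and Fickus [2] on second moments.

We first recall the setting. Let $f$ be a vector of $k$ regression functions on $\mathcal X$. A design $\xi$ is a probability measure, with information matrix $M=\int ff^Td\xi$. An $N$-point design gives weight $1/N$ to each of $x_1,\dots,x_N$, which need not be distinct. For a differentiable convex criterion $\Phi$, to be minimized, put
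$$\varphi(x)=\varphi(x,\xi)=-\langle\nabla\Phi(M),\,f(x)f(x)^T-M\rangle,\qquad \bar\varphi=\max_x\varphi(x).$$
Then $\int\varphi\,d\xi=0$, and convexity gives $\Phi(M)-\min\Phi\le\bar\varphi$.

Atwood proved that a design can be improved by sliding an interior support point at which $\nabla\varphi\ne0$. He asked whether, for nonsingular criteria, sliding also helps at any support point which fails to maximize $\varphi$ locally. It need not (Section 5A). A collective version of the statement is true, however, and it leads to global optimality.

Our exact results concern three *second-order models*, with $n\ge2$.

I. $\mathcal X$ is the unit sphere in $\mathbb R^n$, and $f$ spans the polynomials of degree at most 2. Here $k=n(n+3)/2$.

II. $\mathcal X$ is the space of lines in $\mathbb R^n$, represented by unit vectors, and $f$ spans the quadratic forms. Here $k=n(n+1)/2$.

III. $\mathcal X$ is the space of lines in $\mathbb C^n$, and $f$ spans the Hermitian forms. Here $k=n^2$.

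Take $f$ orthonormal under the uniform distribution $\sigma$. Then a design is $D$-optimal iff $M=I$. An $N$-point design with $M=I$ is a spherical 4-design in Model I ([6], [14]) and a projective 2-design in Models II and III ([15]).

Such designs are known to exist for large $N$ ([16], [3]). Our question is whether local search must find one. Benedetto and Fickus [2] proved that every local minimum of $\sum|\langle x_i,x_j\rangle|^2$ is global. Sloan and Womersley [17] proved that a stationary point of their potential is a spherical $t$-design *provided* its mesh norm is below $1/(t+1)$. Chen et al. [5] study stationary points of kernel discrepancies under the hypothesis that the discrepancy tends to zero, and Logarajah, Knoblauch and Sharrock [11] study local minima when the weights are free. In design theory, Hu, Yang and Stufken [7] prove optimality of stationary saturated designs in certain one-variable models. Madan et al. [13] obtain $D$-efficiency $1-O(k/N)$ when a point may be exchanged for any point of $\mathcal X$. I know of no earlier result giving exact optimality of all local optima in Models I–III in general dimension.

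The proof has three steps.

- At a local optimum, the Hessians of $\varphi$ at the $N$ points have at most $k^2$ positive eigenvalues in all. This is a dimension count in the spirit of Burer and Monteiro [4].
- Their traces have a nonnegative sum. This comes from summing second variations over a family of vector fields, a device familiar from Lawson and Simons [9].
- Most of the Hessians are therefore nearly zero. Section 3 shows that this is impossible for a nonconstant quartic when $M$ is near $I$.

The last step is special to low degree. For general models we prove near-optimality only (Theorem 2.2). The exponents in the bounds on $N$ are not claimed to be sharp.

**2. Main results.** For matrices, $\|\cdot\|$, $\|\cdot\|_{op}$ and $\|\cdot\|_1$ denote the Frobenius, operator and trace norms, and $[A,B]=AB-BA$. Write $\operatorname{osc}P=\max P-\min P$. Let $\mathcal F$ be the span of the $f_j$, let $\mathcal P$ be the span of the products $f_if_j$, and let $\mathcal W$ be the span of the matrices $f(x)f(x)^T-I$. The letter $C$ denotes absolute constants, which may change from line to line.

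ASSUMPTIONS.

1. A compact connected Lie group $G$ acts transitively on $\mathcal X$, and $\mathcal X$ has the Riemannian metric induced by a bi-invariant metric on $G$.
2. $\mathcal F$ is a $G$-invariant space of smooth functions, $k\ge2$, and $f$ is orthonormal under the invariant probability $\sigma$. Thus $f(gx)=R(g)f(x)$ with $R(g)$ orthogonal.
3. $\Phi$ is convex and twice continuously differentiable on an open convex subset $\mathfrak N$ of $I+\mathcal W$ containing all nonsingular information matrices.
4. $\mathfrak N$ and $\Phi$ are invariant under $M\mapsto R(g)MR(g)^T$.

These assumptions are in force throughout Sections 2 and 3. They allow $\Phi$ to be finite at singular $M$. We regard $\nabla\Phi$ as an element of $\mathcal W$, and write $\Phi''(B)$ for the second derivative at $M$ in the direction $B\in\mathcal W$.

Call an $N$-point design *stable* if $M\in\mathfrak N$ and $\Phi$, as a function on $\mathcal X^N$, has zero gradient and nonnegative definite Hessian there. Local minima with $M\in\mathfrak N$ are stable. If $N\ge k$, every local maximum of $\det M$ is stable for $\Phi=-\log\det M$. Indeed $\det M$ is nonnegative, analytic and not identically zero, so it is positive at a local maximum.

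Let $L_a$ be the vector fields on $\mathcal X$ generated by an orthonormal basis of the Lie algebra. Then $\sum_aL_a\otimes L_a$ is the identity on each tangent space, and $\sum_a L_a^2$ is the Laplacian $\Delta$. Every unit speed geodesic is an integral curve of some $\sum c_aL_a$ with $\sum c_a^2=1$. We have $L_af=A_af$ with $A_a$ skew-symmetric. Also
$$|f(x)|^2=k,\qquad \sum_a|A_af(x)|^2=\Lambda:=\sum_a\|A_a\|^2, \tag{2.1}$$
since both left sides are invariant functions and so equal their means.

Let $\lambda$ be the least positive eigenvalue of $-\Delta$. The map $B\mapsto P_B=f^TBf$ embeds $\mathcal W$ in the functions of mean zero. It carries the self-adjoint operator $B\mapsto\sum_a[A_a,[A_a,B]]$ to $\Delta$. Hence
$$\sum_a\|[A_a,B]\|^2\ge\lambda\|B\|^2,\qquad B\in\mathcal W. \tag{2.2}$$
In particular the invariant matrix $\nabla\Phi(I)$ is zero, so $I$ is optimal.

In Models I, II and III we use the metric inherited from the unit sphere. Then $\lambda=n-1,\ 2n,\ 4n$ respectively, and the largest eigenvalue of $-\Delta$ on $\mathcal F$ is $2n,\ 2n,\ 4n$. Therefore
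$$\Lambda\le4k\lambda,\qquad \Lambda\le6k^{3/2}. \tag{2.3}$$
Along a unit speed geodesic in these models, members of $\mathcal F$ and $\mathcal P$ are trigonometric polynomials of degrees at most 2 and 4.

For a stable design, write
$$S_i=\operatorname{Hess}\varphi(x_i),\qquad E=\sum_a\Phi''([A_a,M])\ge0 .$$

LEMMA 2.1. *For a stable design, $\nabla\varphi(x_i)=0$ for all $i$, and $S_1,\dots,S_N$ have at most $k^2$ positive eigenvalues in all. Moreover*
$$N^{-1}\sum_i\operatorname{tr}S_i=E, \tag{2.4}$$
$$E+N^{-1}\sum_i\|S_i\|_1\le 2k^2N^{-1}\max_i\|S_i\|_{op}, \tag{2.5}$$
$$\operatorname{tr}S_i\le N^{-1}\sum_a\Phi''\big([A_a,f(x_i)f(x_i)^T]\big). \tag{2.6}$$

PROOF. Move each $x_i$ along a curve with initial velocity $z_i$, and let $\dot M\in\mathcal W$ be the resulting derivative of $M$. As in Theorem 3.1 of [1], the chain rule gives the first derivative of $\Phi$ as $-N^{-1}\sum\nabla\varphi(x_i)\cdot z_i$. So the gradients vanish, and the second derivative is
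$$\Phi''(\dot M)-N^{-1}\sum_iS_i(z_i,z_i)\ge0. \tag{2.7}$$

The map $z\mapsto\dot M$ is linear, with rank at most $k^2$. If there were more than $k^2$ positive eigenvalues, some $z$ would have $\dot M=0$ and $\sum S_i(z_i,z_i)>0$, contrary to (2.7).

If all the points follow the flow of $L_a$, then $\dot M=[A_a,M]$ and $\Phi$ is constant, so equality holds in (2.7). Summing over $a$ gives (2.4). Next, $\operatorname{tr}S_i+\|S_i\|_1$ is twice the sum of the positive eigenvalues of $S_i$, which gives (2.5). For (2.6), move $x_i$ alone along $L_a$ and sum (2.7) over $a$. □

The eigenvalue count is the collective form of Atwood's conjecture. It uses neither symmetry nor equality of the weights.

The next lemma will keep stable designs for the $D$-criterion away from singularity.

LEMMA 2.2. *Let $\xi$ be stable for $\Phi=-\log\det M$. Then for all $q\in\mathcal F$,*
$$\int|\nabla q|^2d\xi\le2\Lambda\Big(\int q^2d\xi+\frac kN\int q^2d\sigma\Big). \tag{2.8}$$
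*Put $\ell_i=N^{-1}f(x_i)^TM^{-1}f(x_i)$. If $\ell=\max_i\ell_i\le\frac12$, then $E\le4\Lambda\ell$.*

PROOF. Here $\varphi=f^TM^{-1}f-k$. Put $g_{ia}=A_af(x_i)$ and $t_i=\sum_ag_{ia}^TM^{-1}g_{ia}$. Then
$$\operatorname{tr}S_i=2t_i+2\sum_af(x_i)^TM^{-1}A_a^2f(x_i).$$
Averaging over $i$, and using $\sum_a\operatorname{tr}A_a^2=-\Lambda$, gives $E=2(N^{-1}\sum t_i-\Lambda)$.

We have $\Phi''(B)=\operatorname{tr}(M^{-1}BM^{-1}B)$. Also $f(x_i)^TM^{-1}g_{ia}=0$, because $\nabla\varphi(x_i)=0$. So (2.6) reads $\operatorname{tr}S_i\le2\ell_it_i$, and hence
$$N^{-1}\sum_i(1-\ell_i)t_i\le\Lambda. \tag{2.9}$$
If $\ell\le\frac12$, it follows that $E\le2\Lambda\ell/(1-\ell)\le4\Lambda\ell$.

Now let $q=c^Tf$. The $\ell_i$ lie in $[0,1]$ and sum to $k$, so at most $2k$ of them exceed $\frac12$. At those points use $|\nabla q|^2\le\Lambda|c|^2$, from (2.1). At the others use $|\nabla q(x_i)|^2\le t_i\,c^TMc$ together with (2.9). Adding the two contributions gives (2.8). □

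The following lemma is proved in Section 3.

LEMMA 2.3. *Let $P\in\mathcal P$ have zero gradient on the support of a design $\xi$, and put $J=(\int\|\operatorname{Hess}P\|^2d\xi)^{1/2}$.*

(i) *In Models II and III, if $M\ge aI$ with $a>0$, then $\operatorname{osc}P\le2kJ/a$.*

(ii) *In Model I, if $\|M-I\|_{op}\le.01$, then $\operatorname{osc}P\le1600\,nJ$.*

THEOREM 2.1. *There is an absolute constant $C$ such that the following hold for every stable $N$-point design in Model I, II or III.*

(a) *If $\Phi=-\log\det M$ and $N\ge Ck^8$, then $M=I$.*

(b) *If $\Phi''$ at $M$ is positive definite on $\mathcal W$ with condition number at most $\kappa$, and $N\ge C(k^4+\kappa k^2)$, then $M=I$.*

(c) *In Models II and III, for any $\Phi$ satisfying Assumptions 3 and 4, if $M\ge aI$ with $a>0$ and $N\ge Ck^4/a^2$, then the design is $\Phi$-optimal.*

PROOF. Put $\delta=\|M-I\|$. We first show that $\delta\le.01$ in cases (a) and (b).

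In case (b), let $u$ and $U$ be the least and greatest eigenvalues of $\Phi''$. Since $f^TA_af=0$, (2.1) gives $\sum_a\|[A_a,ff^T]\|^2=2k\Lambda$. By (2.2), (2.4) and (2.6),
$$u\lambda\delta^2\le E\le2Uk\Lambda/N. \tag{2.10}$$
So $\delta^2\le8\kappa k^2/N$ by (2.3), as required.

In case (a), take $q\in\mathcal F$ with $\int q^2d\sigma=1$, and define
$$Q_j(x)=\sum_{a_1,\dots,a_j}\big(L_{a_1}\cdots L_{a_j}q(x)\big)^2,\qquad e_j=\int Q_j\,d\xi ,$$
with $Q_0=q^2$. Each function being squared is in $\mathcal F$, and $\int Q_jd\sigma\le\Lambda^j$. Thus (2.8) gives $e_{j+1}\le2\Lambda(e_j+k\Lambda^j/N)$. By induction,
$$e_j\le(2\Lambda)^j(e_0+2k/N).$$

Fix $x$ and join it by a geodesic to a point where $|q|\ge1$. Along this geodesic $q$ is a trigonometric polynomial of degree at most 2, so it is determined by its derivatives of orders $0,\dots,4$ at $x$. By the Cauchy–Schwarz inequality, the $j$th derivative is at most $Q_j(x)^{1/2}$ in absolute value. Hence $1\le C\sum_{j\le4}Q_j(x)$ for every $x$. Integrating with respect to $\xi$ and using (2.3),
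$$1\le Ck^6(e_0+2k/N).$$

For $N$ as in (a), the least eigenvalue of $M$ is therefore at least $1/(Ck^6)$, so $\ell\le Ck^7/N$, and in particular $\ell\le\frac12$. The greatest eigenvalue of $M$ is at most $1+\delta$. By (2.2) and Lemma 2.2,
$$\lambda\delta^2/(1+\delta)^2\le E\le4\Lambda\ell. \tag{2.11}$$
Thus $\delta^2/(1+\delta)^2\le16k\ell\le Ck^8/N$. This gives $\delta\le.01$ when the constant in (a) is large enough.

Now treat the three cases together, applying Lemma 2.3 to $P=\varphi$. Bernstein's inequality along geodesics gives $\|S_i\|_{op}\le8\operatorname{osc}\varphi$. Since $\|S_i\|^2\le\|S_i\|_{op}\|S_i\|_1$, (2.5) yields
$$J^2\le128\,k^2N^{-1}(\operatorname{osc}\varphi)^2. \tag{2.12}$$
Lemma 2.3 gives $\operatorname{osc}\varphi\le CkJ$ in cases (a) and (b), and $\operatorname{osc}\varphi\le2kJ/a$ in case (c). For the stated $N$, these bounds are compatible with (2.12) only if $\operatorname{osc}\varphi=0$.

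So $\varphi\equiv0$, and the design is optimal. Also $E=0$ by (2.4), and then (2.10) or (2.11) gives $M=I$ in cases (b) and (a). □

Part (b) applies to $\Phi=\operatorname{tr}M^2$ with $\kappa=1$. In Model I it applies, with some finite $\kappa$, to every potential $\sum_{i,j}p(x_i\cdot x_j)$ in which $p$ is a quartic with positive Gegenbauer coefficients of degrees 1 to 4. These are the potentials of [17] for $t=4$.

In Models II and III it applies to the frame potential $\sum|\langle x_i,x_j\rangle|^4$ with $\kappa\le3$. To see this, put $c=|\langle x,y\rangle|^2$, and let
$$(\alpha,\beta)=\Big(\frac6{n+4},\frac1{n+2}\Big)\ \text{in Model II},\qquad(\alpha,\beta)=\Big(\frac4{n+2},\frac1{n+1}\Big)\ \text{in Model III}.$$
The space $\mathcal W$ has two irreducible components, with zonal kernels $c$ and $c^2-\alpha c$ up to additive constants. The kernel $(f(x)^Tf(y))^2$ of $\operatorname{tr}M^2$ is proportional to $(c-\beta)^2$. Comparing it with $c^2$ gives $\kappa=\alpha/(\alpha-2\beta)\le3$.

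COROLLARY 2.1. *In Models I–III, every local maximum of $\det M$ has $M=I$ if $N\ge Ck^8$. In Models II and III, every local minimum of $\sum|\langle x_i,x_j\rangle|^4$ is a projective 2-design if $N\ge Cn^8$. In both cases the corresponding gradient flow on $\mathcal X^N$ converges to a design with $M=I$ from almost every starting point.*

PROOF. Only the last assertion remains. Both functions are analytic on a compact analytic manifold, so every gradient trajectory converges to a critical point (Łojasiewicz [12]). The time-one map of the flow is a diffeomorphism. For a diffeomorphism, the points whose orbits converge to fixed points having an eigenvalue of modulus greater than 1 form a null set (Lee et al. [10]). In the first case $\det M$ is positive at almost every starting point and increases along the flow. So in both cases almost every limit is stable. □

We turn to general models. Restricting $M$ to a compact set $\mathfrak M_1$ below plays the part of the safeguard (2.6) in [1].

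THEOREM 2.2. *Under Assumptions 1–4, let $\mathfrak M_1\subset\mathfrak N$ be compact. There is a constant $K$, depending on the model, $\Phi$ and $\mathfrak M_1$, such that stable $N$-point designs with $M\in\mathfrak M_1$ satisfy the following.*

(a) *$\Phi(M)-\Phi(I)\le\bar\varphi\le K/N$.*

(b) *If $\Phi''$ is positive definite throughout $\mathfrak M_1$, then $\|M-I\|\le K/N$ and $\Phi(M)-\Phi(I)\le K/N^2$. Moreover, for each $r>0$ and all $N\ge N_0(r)$, a design with $M=I$ can be reached by moving each point a distance at most $r$.*

*For the $D$-criterion and large $N$, these conclusions hold for all stable designs, with no restriction on $M$.*

PROOF. Let $\Gamma=\nabla\Phi(M)$, so that $\varphi=-P_\Gamma+\text{const}$. Differentiate the identity $\nabla\Phi(RMR^T)=R\Gamma R^T$. This shows that the Hessian operator of $\Phi$ maps $[A_a,M]$ to $[A_a,\Gamma]$. That operator is nonnegative definite, with norm at most some $U$ on $\mathfrak M_1$. So (2.2) and (2.5) give
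$$\lambda\|\Gamma\|^2\le\sum_a\|[A_a,\Gamma]\|^2\le UE,\qquad E=O(\|\Gamma\|/N).$$
Hence $\|\Gamma\|=O(1/N)$, which proves (a), and $E=O(N^{-2})$.

In case (b), the left inequality in (2.10) now gives $\|M-I\|=O(1/N)$. Since $\nabla\Phi(I)=0$, the bound on $\Phi$ follows.

Suppose the last assertion of (b) fails for some $r$, along a sequence of designs with $N\to\infty$. We may assume that they converge weakly to a design $\mu$, and then $M(\mu)=I$. Move the points by independent elements of $G$, uniform on the ball of radius $r/2$ about the identity. By the law of large numbers, realizations can be chosen so that the moved designs $\xi'$ converge to the corresponding mixture $\mu'$ of translates of $\mu$. We have $M(\mu')=I$, and the support of $\mu'$ contains an open set.

For $B\in\mathcal W$ and a design $\nu$, let $\Theta_\nu(B)+I$ be the information matrix of the image of $\nu$ under $x\mapsto\exp_x\nabla P_B(x)$. Then $\Theta_{\mu'}(0)=0$, and for $B\ne0$,
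$$\langle B,\Theta_{\mu'}'(0)B\rangle=\int|\nabla P_B|^2d\mu'>0,$$
because $P_B$ is analytic and nonconstant. So $0$ is a nondegenerate zero of $\Theta_{\mu'}$. Since $\Theta_{\xi'}\to\Theta_{\mu'}$ in $C^1$ near $0$, the maps $\Theta_{\xi'}$ eventually have zeros, and these tend to $0$. The total displacement of each point is then less than $r$, a contradiction.

Finally, let $\mu$ be any weak limit of stable designs for the $D$-criterion, with $N\to\infty$. By (2.8), the space $\{q\in\mathcal F:\int q^2d\mu=0\}$ is invariant under every $L_a$, and hence under $G$. Its members vanish at a support point of $\mu$, so by transitivity they vanish everywhere. Thus $M(\mu)$ is nonsingular. By compactness, all stable designs with large $N$ have $M$ in one compact set of nonsingular matrices. □

COROLLARY 2.2. *In Models I–III, suppose that $I$ is the only $\Phi$-optimal matrix in the compact set $\mathfrak M_1\subset\mathfrak N$. Then for large $N$ every stable design with $M\in\mathfrak M_1$ has $M=I$.*

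PROOF. Theorem 2.2(a) and compactness give $\|M-I\|\le.01$ for large $N$. Then (2.12) and Lemma 2.3 give $\varphi\equiv0$. □

This covers $A$-optimality. It also covers $D_s$-optimality for the second degree harmonics in Model I. There the information matrix $M^*$ for the $s$ parameters satisfies $M^*\le M_{11}$, and $\operatorname{tr}M_{11}=s$. So optimality requires $M_{11}=I$ and $M_{12}=0$. This forces the harmonic moments of degrees 1 to 4 to vanish.

**3. Quartics with degenerate critical points.** This section proves Lemma 2.3. Write $S(x)=\operatorname{Hess}P(x)$.

A. *Models II and III.* Subtract a constant so that $\int P\,d\xi=0$. Extend $P$ to a homogeneous real quartic on $\mathbb R^n$ or $\mathbb C^n$, invariant under scalars $\omega$ of modulus 1. Let $T$ be its symmetric real 4-linear form, and define
$$B(x,y)=\operatorname{average}_\omega\,T(x,x,\omega y,\omega y).$$
By invariance, $B$ is symmetric and belongs to $\mathcal F$ in each argument. So $B(x,y)=f(x)^TWf(y)$ for some symmetric matrix $W$. Expanding $P(x+t\omega x)$ shows that $B(x,x)$ equals $P(x)$ in the real case and $\frac23P(x)$ in the complex case.

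Let $B_0$ be obtained in the same way from the quartic $|x|^4$. Its 4-linear form satisfies $3T_0(x,x,y,y)=|x|^2|y|^2+2(x\cdot y)^2$, with the real inner product. So $\frac13\le B_0\le1$ on unit vectors.

Let $x$ be a support point. The quartic $P-P(x)|\cdot|^4$ has zero value and zero gradient at every scalar multiple of $x$. Its Euclidean Hessian at $x$ therefore annihilates the line through $x$, and equals $S(x)$ on the orthogonal complement. Thus for all unit $y$,
$$|B(x,y)-P(x)B_0(x,y)|\le\|S(x)\|/12. \tag{3.1}$$

If $y$ is also a support point, interchange $x$ and $y$ and subtract:
$$|P(x)-P(y)|\le(\|S(x)\|+\|S(y)\|)/4 .$$
Squaring and integrating gives $\int P^2d\xi\le J^2/8$. By (3.1), the $L^2(\xi\times\xi)$ norm of $B$ is at most $J/\sqrt8+J/12\le J/2$. The square of that norm is $\operatorname{tr}(MWMW)\ge a^2\|W\|^2$. Hence
$$\max|P|\le\tfrac32k\|W\|\le 3kJ/(4a),$$
which proves (i). □

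B. *Model I.* The odd terms defeat the preceding argument, so we compare norms instead. Subtract a constant and write $P=Y_1+Y_2+Y_3+Y_4$, with $Y_l$ a homogeneous harmonic polynomial of degree $l$. Extend $P$ to $\mathbb R^n$ by
$$p=Y_4+Y_3+|x|^2Y_2+(2|x|^2-1)Y_1 .$$
The extension of $Y_1$ is chosen so that (3.4) below holds for small $n$.

Let $H$ be the Euclidean Hessian of $p$, and put
$$\tau=\operatorname{tr}H,\qquad g=3\nabla p-Hx,\qquad \gamma=\frac{n+17}{(n+1)(n+8)},\qquad V=(2|g|^2+\gamma\tau^2)^{1/2}.$$
By Euler's identity the quartic part of $p$ contributes nothing to $g$. So the entries of $H$, $\tau$ and $g$ all belong to $\mathcal F$.

At a support point $x$ we have $\nabla p=\rho x$ for some $\rho$. Extend $S(x)$ by zero in the direction $x$, and put $H_0=H-S(x)$. The tangential block of $H_0$ is $\rho I_{n-1}$, and $H_0x=3\rho x-g$. With $b=x\cdot g$, the trace of $H_0$ is $\tau_0=(n+2)\rho-b$. Therefore
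$$\begin{aligned}\|H_0\|^2&=(n-1)\rho^2+(3\rho-b)^2+2(|g|^2-b^2)\\&=2|g|^2-(n+1)(n+8)\rho^2+2(n+5)\rho\tau_0-\tau_0^2\\&\le2|g|^2+\gamma\tau_0^2,\end{aligned}\tag{3.2}$$
the last step by maximizing over $\rho$. Now $|\tau-\tau_0|\le(n-1)^{1/2}\|S(x)\|$ and $(n-1)\gamma\le2$. So on the support of $\xi$,
$$\|H\|\le V+3\|S\|. \tag{3.3}$$

We next integrate with respect to $\sigma$. The integrals of $\|H\|^2$, $|g|^2$ and $\tau^2$ are $O(n)$-invariant quadratic forms in $P$. Different degrees $l$ therefore contribute no cross terms. Table I gives their values when $P=Y_l$ and $\int Y_l^2d\sigma=1$.

TABLE I

*Mean squares on the sphere*

| $l$ | $\int\Vert H\Vert^2d\sigma$ | $\int\vert g\vert^2d\sigma$ | $\int\tau^2d\sigma$ |
|---|---|---|---|
| 1 | $48(n+2)$ | $n+8$ | $16(n+2)^2$ |
| 2 | $2(n+4)(n+16)$ | $0$ | $4(n+4)^2$ |
| 3 | $6(n+2)(n+4)$ | $3(n+4)$ | $0$ |
| 4 | $12(n+4)(n+6)$ | $0$ | $0$ |

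The rows are obtained as follows.

- For $Y_1=v\cdot x$ we have $|v|^2=n$. On the sphere, $H=4(vx^T+xv^T+Y_1I)$ and $g=4Y_1x-v$.
- For $Y_2=x^TAx$ we have $\operatorname{tr}A=0$ and $\|A\|^2=n(n+2)/2$. On the sphere, $H=2Y_2I+4(Axx^T+xx^TA)+2A$, so that $\|H\|^2=(4n+64)Y_2^2+64|Ax|^2+4\|A\|^2$.
- For $l=3,4$, apply the identity $\int|\nabla Y_l|^2d\sigma=l(2l+n-2)\int Y_l^2d\sigma$ to $Y_l$ and to its first derivatives. Here $\nabla$ is the Euclidean gradient, and $g=\nabla Y_3$ when $l=3$.

Both $(n+2)\gamma$ and $(n+4)\gamma$ decrease in $n$, so they are at most $38/15$ and $19/5$ respectively. The ratio of $\int V^2d\sigma$ to $\int\|H\|^2d\sigma$ is thus at most $(5+16\cdot38/15)/48<.95$ in the first row, and less than $\frac12$ in the others. Writing $h^2=\int\|H\|^2d\sigma$, we conclude that for every $P$,
$$\int V^2d\sigma\le.95\,h^2. \tag{3.4}$$

Both $\|H\|^2$ and $V^2$ are sums of squares of members of $\mathcal F$. Since $\|M-I\|_{op}\le.01$, their integrals under $\xi$ and $\sigma$ agree to within one percent. Taking $L^2(\xi)$ norms in (3.3),
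$$(.99)^{1/2}h\le(1.01\times.95)^{1/2}h+3J,$$
so $h\le200J$.

Finally, the harmonics of degree $l$ form a space of dimension at most $n^l$, whence $\max Y_l^2\le n^l\int Y_l^2d\sigma$. By Table I, $\max|Y_l|\le nh$ for each $l$. Therefore $\operatorname{osc}P\le8nh\le1600\,nJ$, which proves (ii). □

C. *Higher degrees.* Call a model *rigid* if no nonconstant $P\in\mathcal P$ has zero gradient and zero Hessian throughout the support of a design with $M=I$. In a rigid model, the stable designs of Theorem 2.2(b) have $M=I$ for large $N$. Otherwise, normalize $\varphi$ to have oscillation 1 and pass to a limit in Lemma 2.1 and (2.5), obtaining such a $P$.

Trigonometric regression of every order $m$ is rigid. Indeed $P'$ would have double zeros at $2m+1$ or more points, whereas it has at most $4m$ zeros unless it vanishes identically.

Rigidity can fail, however. The 98280 antipodal pairs of minimal vectors of the Leech lattice form an 11-design in $\mathbb R^{24}$ (see [6]). Vanishing of the gradient and Hessian at these points imposes at most $98280\times299$ linear conditions on the forms of degree 10. Those forms have dimension $\binom{33}{10}$, which is more than three times as large. I do not know whether false local $D$-optima occur for arbitrarily large $N$ in such models. If they do, Theorem 2.2 bounds how bad they can be.

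**4. Designs on the ball.** Consider full quadratic regression on the unit ball in $\mathbb R^n$, $n\ge2$, so that now $k=(n+1)(n+2)/2$. Kiefer [8] found the approximate $D$-optimal design $\xi_*$, which has mass $1/k$ at the center and is otherwise uniform on the boundary. Direct calculation gives
$$\varphi(x,\xi_*)=-\beta|x|^2(1-|x|^2),\qquad\beta>0. \tag{4.1}$$
The rotation group is not transitive here, and sliding need not correct the number of center points. The next theorem shows that, near the optimum, nothing else can go wrong.

THEOREM 4.1. *For each $n\ge2$ there are $e<1$ and $N_0$ with the following property. If $N\ge N_0$, every $N$-point local maximum of $\det M$ with $D$-efficiency above $e$ consists of points at the center together with a spherical 4-design on the boundary. For large $N$, the exact $D$-optimal designs are precisely the designs of this form in which the number $j$ of center points maximizes $j(N-j)^{k-1}$.*

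PROOF. Take $f$ orthonormal under the uniform distribution on the ball, so that rotations act by orthogonal matrices. By strict concavity of $\log\det$, taking $e$ near 1 makes $M$ as close as we please to $M(\xi_*)$. Then $\varphi$ is close to (4.1) in $C^2$.

At an interior design point, $\nabla\varphi=0$. Moving that point alone in (2.7) shows that the eigenvalues of the Hessian of $\varphi$ there are at most $O(1/N)$. The critical points of (4.1) are the origin, where the Hessian is negative definite, and the sphere $|x|^2=\frac12$, where the radial second derivative is positive. So for large $N$ all interior design points coincide at one point $x_0$ near the origin, at which the Hessian of $\varphi$ is negative definite.

Since $\int(1-|x|^2)d\xi$ is near $1/k$, the weight $w$ of $x_0$ is near $1/k$. The normalized design on the boundary therefore satisfies the hypothesis of Lemma 2.3(ii).

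Let $P$ be the restriction of $\varphi$ to the boundary, and let $S_i$ be its Hessians at the boundary design points. As in Lemma 2.1, the gradient of $P$ vanishes at these points, and the $S_i$ have at most $k^2$ positive eigenvalues in all. In the derivation of (2.4), the points at $x_0$ contribute nonpositive terms. Hence
$$\sum\operatorname{tr}S_i\ge NE\ge0 .$$
So (2.12) holds for $P$, with $N$ replaced by the number of boundary points. For large $N$, Lemma 2.3(ii) makes $P$ constant, and then $E=0$.

Thus $[A_a,M]=0$ for all $a$, and all moments of $\xi$ up to order 4 are rotation invariant. In particular
$$\int(1-|x|^2)x\,d\xi=w(1-|x_0|^2)x_0=0 .$$
So $x_0=0$, and the boundary points form a 4-design.

For designs of this form, $\det M$ is proportional to $j(N-j)^{k-1}$. Spherical 4-designs of every large size exist, by Corollary 2.1. The efficiency of the exact optimum tends to 1, so the first assertion applies to it. This proves the second. □

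**5. Examples.** These examples show the limits of the preceding results. The first answers the question in [1].

A. *Moving one point.* Take quadratic regression on $[-1,1]$ with the $D$-criterion, and put weights $\frac18,\frac34,\frac18$ at $-1,0,1$. Then
$$\varphi(x)+3=\tfrac43+\tfrac43x^2+\tfrac{16}3x^4,$$
so $\varphi$ has a strict minimum at the support point $0$. Yet moving that point to $x$ multiplies $\det M$ by $(1-x^2)^2$. Every such move makes the design worse.

Optimizing the weights does not save the conjecture. Take $f^T=(1-x^2,\ x(3-x)/2)$ on $[-1,1]$, with equal weights at $0$ and $1$. Then $\varphi(x)=\frac12x^2+O(x^3)$. If weights $w$ and $1-w$ are put at $x$ and $1-t$, with $t\ge0$, then
$$\det M=w(1-w)\big(1-x^2-\tfrac12t+O(|x|t+t^2)\big)^2 .$$
So this design is a strict local optimum in the points and weights jointly, although $\varphi$ has a strict local minimum at one of its points.

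B. *A region which is not homogeneous.* In quadratic regression on $[-1,1]$, put $N/4$, $N/2$ and $N/4$ points at $-1$, $0$ and $1$. Then $\varphi(x)+3=2-2x^2+4x^4$, which has a strict local maximum at each design point. By concavity of $\log\det$, the design is a local optimum whenever 4 divides $N$. Its $D$-efficiency is $(27/32)^{1/3}$, however large $N$ may be.

C. *A singular criterion.* Take Model I with $n=2$. Put $m_j=\int e^{ij\theta}d\xi$ and
$$\Phi=|m_1|^2+|m_3|^2 .$$
This criterion measures the aliasing of the linear terms with the others. It satisfies Assumptions 3 and 4 with $\mathfrak N=I+\mathcal W$. Its minimum value 0 is attained by $N\ge4$ equally spaced points.

For odd $N$, put one point at $\theta=0$ and divide the rest equally between $\pm\theta_0$. With $w=1/N$ and $c=\cos\theta_0$,
$$m_1=w+(1-w)c,\qquad m_3=w+(1-w)(4c^3-3c).$$
By the implicit function theorem, the equation $m_1+(12c^2-3)m_3=0$ has a solution $c=w/5+O(w^2)$. For this solution $m_1\sim6w/5$ and $m_3\sim2w/5$. Since $24m_3c>0$, the function
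$$u(\theta)=m_1\cos\theta+m_3\cos3\theta$$
has strict local minima at $\pm\theta_0$ when $N$ is large.

Any nearby design can be rotated, without changing $\Phi$, so that its single point is again at $0$. For the rotated design $\xi'$, convexity gives
$$\Phi(\xi')-\Phi(\xi)\ge2\int u\,d(\xi'-\xi)\ge0 .$$
So for every large odd $N$ there is a false local minimum, with $\Phi\sim8/(5N^2)$ and $\bar\varphi$ of exact order $1/N$.

Thus the bound on $\bar\varphi$ in Theorem 2.2(a) has the right order, and Theorem 2.1(b) does not extend to all convex invariant criteria. The trap consists of points which have run together into a singular design, the hazard for singular criteria that was pointed out in [1].
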